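# LIMITS OF CONVERGENT APPROXIMATE MESSAGE PASSING BY ALTERNATING CONSTRAINED MINIMIZATION OF BETHE FREE ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Approximate Message Passing (GAMP) performs Bayesian inference in linear models at low cost, but it can diverge. AMBGAMP was proposed as a convergent replacement. Each of its iterations solves a least squares subproblem, exactly or approximately. We show that, already for Gaussian priors and noise, AMBGAMP can diverge exponentially where undamped GAMP converges. With the published line search, this happens on a $4\times2$ matrix with probability arbitrarily close to one. With two or more inner gradient steps, or with exact minimization, it happens on a $4\times4$ matrix for almost all data. With exact minimization it also happens on i.i.d. Gaussian matrices in the large system limit, for suitable two-level prior and noise variances. For exact minimization on $N\times N$ matrices, the worst growth factor per iteration is of order $N^{1/4}$. In contrast, one gradient step of suitable fixed size converges for every Gaussian model.

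## 1. INTRODUCTION

Consider the recovery of $x$ from $y=Ax+v$, where $A$ is a known $M\times N$ matrix and the components of $x$ and $v$ are independent but not identically distributed. With Gaussian priors and noise, the Minimum Mean Squared Error (MMSE) estimate solves a linear system. GAMP [2] replaces the matrix inversion by matrix-vector products. It reaches the MMSE for large i.i.d. Gaussian $A$ [2], [3], but can diverge for other matrices [4], [5].

The remedies include: 1) damping, by an amount that depends on $A$ [5]; 2) a singular value decomposition, as in Vector AMP [7]; 3) a double loop that minimizes the large system Bethe free energy with the Alternating Direction Method of Multipliers (ADMM) [6]. Thomas, Zhao and Slock [1] simplified the third approach to a single loop with one mean multiplier, called AMBGAMP. Later work describes it as provably convergent [8].

The convergence argument for the means in [1, Sec. 7] assumes exact minimization over an auxiliary variable $u$. It writes the Jacobian as a diagonal contraction times a matrix with eigenvalues $0$ and $1$. The second factor is not normal, so this does not bound the eigenvalues of the product. We show that the gap cannot be closed, either for the algorithm analyzed there or for the line search version that is implemented.

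The closest rigorous work is the stability analysis of Gaussian GAMP in [5], whose normalization and variance convergence theorem we use. Counterexamples are known for three-block ADMM [9] and for exact line search on non-quadratic convex functions [10]. They concern different iterations, and we know of no earlier counterexample for AMBGAMP.

### 1.1. Contributions of this paper

All results concern Gaussian priors and noise.

- AMBGAMP as published, with its own initialization, can diverge on a $4\times2$ matrix whose condition number is arbitrarily close to one. GAMP converges on this matrix (Theorem 1).
- More accurate inner iterations do not restore the guarantee. One $4\times4$ model defeats every number $K\ge2$ of gradient steps in the natural step-size range, and also exact minimization (Theorem 2).
- Randomness of $A$ does not restore it either. With exact minimization and suitable fixed variances, the large system error on i.i.d. Gaussian matrices grows exponentially (Theorem 3).
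- With exact minimization, the spectral radius is at most $1+(\min(M,N)/4)^{1/4}$, and the exponent is sharp. The iteration is stable if its input gains or its output gains are all equal (Theorem 4).
- One gradient step, with size at most the inverse norm of the subproblem Hessian, always converges (Theorem 5).

## 2. SYSTEM MODEL

As in [1], the symbols $.$ and $./$ denote element-wise operations, $D(\tau)$ is the diagonal matrix with diagonal $\tau$, and $S=A.A$. The real matrix $A$ has no zero row or column. The vectors $x\sim\mathcal N(0,D(\sigma_x^2))$ and $v\sim\mathcal N(0,D(\sigma_v^2))$ are independent, with positive variances. With $R_{yy}$ the covariance of $y$, the MMSE estimate $x^*$ satisfies

$$x^*=\sigma_x^2.(A^Ts^*),\qquad s^*=R_{yy}^{-1}y=(y-Ax^*)./\sigma_v^2. \tag{1}$$

GAMP and AMBGAMP share the variance subsystem

$$1./\tau_x^t=1./\tau_r^{t-1}+1./\sigma_x^2,\quad \tau_p^t=S\tau_x^t,\quad \tau_s^t=1./(\sigma_v^2+\tau_p^t),\quad \tau_r^t=1./(S^T\tau_s^t). \tag{2}$$

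It converges to a unique positive fixed point from every positive initialization [5, Thm. 1]. We say that an algorithm *converges* if $\hat x^t\to x^*$ exponentially fast, and that it *diverges* if $\limsup_t\|\hat x^t\|^{1/t}>1$.

## 3. AMBGAMP

In the Gaussian case, Algorithm 2 of [1] takes the following form. Its first gradient is zero, so $u^1=0$.

> **Algorithm 1: Gaussian AMBGAMP**
>
> Initialize $u^1=0$, $s^0=0$, $\tau_r^0=\mathbf 1$. For $t=1,2,\dots$:
>
> 1. Update the variances by (2).
> 2. $\hat x^t=\tau_x^t.(u^t./\tau_r^{t-1}+A^Ts^{t-1})$.
> 3. $s^t=\tau_s^t.(y-Au^t+\tau_p^t.s^{t-1})$ and $\hat z^t=Au^t+\tau_p^t.(s^t-s^{t-1})$.
> 4. Starting from $u^t$, obtain $u^{t+1}$ by descent on $\frac12\sum_i(\hat x_i^t-u_i)^2/\tau^t_{r,i}+\frac12\sum_k(\hat z^t-Au)_k^2/\tau^t_{p,k}$.

### 3.1. Update of $u$

The cost in step 4 has Hessian $\mathcal H^t=D(1./\tau_r^t)+A^TD(1./\tau_p^t)A$. We consider four rules.

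- **(L)** One gradient step with exact line search. This is the published algorithm.
- **(K)** At least two gradient steps, with any sizes in $[1/\lambda_{\max}(\mathcal H^t),1/\lambda_{\min}(\mathcal H^t)]$. The sizes and the number of steps may depend on the iterates. Repeated line search is included.
- **(E)** Exact minimization. This is the version analyzed in [1, Sec. 7].
- **(F)** One gradient step, with a size that does not depend on $y$.

The point $(u,s)=(x^*,s^*)$ is fixed for all values of the variances. Under (E) and (F), the errors therefore follow a homogeneous linear recursion. If its matrices tend to a limit of spectral radius less than one, the algorithm converges. The same holds for GAMP.

### 3.2. Normalized mean subsystem

At the fixed point of (2), replace $A$ by $D(\tau_p)^{-1/2}AD(\tau_r)^{1/2}$ and rescale the vectors accordingly. Define the input and output gains

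$$\xi=\tau_x./\tau_r,\qquad \omega=\tau_s.\tau_p,$$

whose entries lie in $(0,1)$. Put $X=D(\xi)$, $W=D(\omega)$ and $H=I+A^TA$. The algorithm becomes

$$\begin{aligned}
\hat x^t&=X(u^t+A^Ts^{t-1}), & s^t&=W(s^{t-1}+y-Au^t),\\
d^t&=A^Ts^t-(I-X)(u^t+A^Ts^{t-1}), & u^{t+1}&=u^t+G^td^t.
\end{aligned}\tag{3}$$

Here $d^t$ is the negative gradient, and $G^t=H^{-1}$ under (E). The errors satisfy (3) with $y=0$. The fixed point equations for the variances read

$$S\xi=\mathbf 1,\qquad S^T\omega=\mathbf 1. \tag{4}$$

Conversely, suppose that $A$ and gains $\xi,\omega$ in $(0,1)$ satisfy (4), and set

$$\sigma_x^2=\xi./(\mathbf 1-\xi),\qquad \sigma_v^2=(\mathbf 1-\omega)./\omega. \tag{5}$$

Then Algorithm 1 has $\tau_r^t=\tau_p^t=\mathbf 1$ for all $t\geq1$, and it coincides with (3) without rescaling. We call such a model *balanced*.

### 3.3. Two lemmas

The first lemma is a vector-variance analogue of a condition in [5].

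**Lemma 1.** *Undamped GAMP converges if the normalized matrix satisfies $\|A\|<2$.*

*Proof.* The limiting error recursion is $s^t=W(s^{t-1}-A\hat x^t)$, $\hat x^{t+1}=X(\hat x^t+A^Ts^t)$. An eigenvalue with $|\lambda|\ge1$ gives nonzero vectors $x,s$ such that

$$(X^{-1}-\lambda^{-1}I)x=A^Ts,\qquad(\lambda W^{-1}-I)s=-Ax.$$

Put $a=x^*X^{-1}x$, $a_0=\|x\|^2$, $b=s^*W^{-1}s$ and $b_0=\|s\|^2$, where in this proof the star denotes conjugate transposition. Then $a>a_0$, $b>b_0$ and

$$a-a_0/\lambda=x^*A^Ts=b_0-\bar\lambda b.$$

If $\lambda$ is not real, this forces $b=a_0/|\lambda|^2$ and $a=b_0$, giving the contradiction $b\le a_0<a=b_0<b$. If $\lambda\ge1$, the outer expressions have opposite signs. If $\lambda\le-1$, their product is at least $4a_0b_0$, which contradicts $\|A\|<2$. ∎

Under (E), put $h^t=s^{t-1}+y-Au^t$, so that $s^t=Wh^t$. Since $Hu^{t+1}=\hat x^t+A^T\hat z^t$, we have

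$$u^{t+1}=\hat x^t+A^T(h^{t+1}-h^t). \tag{6}$$

Define $\tilde u(\zeta)=\sum_{t\ge1}u^t\zeta^{t-1}$, and define $\tilde h$ and $\tilde x$ from $h^t$ and $\hat x^t$ in the same way. For small $\zeta$, (3) and (6) give

$$\begin{aligned}
(I-\zeta W)\tilde h+A\tilde u&=y/(1-\zeta),\\
(I-\zeta X)\tilde u-[(1-\zeta)A^T+\zeta^2XA^TW]\tilde h&=-A^Ty.
\end{aligned}\tag{7}$$

**Lemma 2.** *Under (E), if $\tilde x$ is analytic for $|\zeta|<r\le1$, then so are $\tilde u$ and $\tilde h$. This also holds when $A$ is a bounded operator between $\ell^2$ spaces.*

*Proof.* Eliminating $\tilde h$ between (6) and the first equation of (7) gives

$$[I+(1-\zeta)A^T(I-\zeta W)^{-1}A]\,\tilde u=\zeta\tilde x+A^T[(I-\zeta W)^{-1}-I]y.$$

For $|\zeta|<1$, the quantity $\operatorname{Re}[(1-\zeta)(1-\bar\zeta\omega)]$ is affine in $\omega$ and positive at $\omega=0,1$. The operator on the left therefore has Hermitian part at least $I$, and its inverse is analytic in the unit disk. The first equation of (7) then gives $\tilde h$. ∎

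## 4. DIVERGENCE WITH LINE SEARCH

Let $R(r)$ be the positive square root of $\begin{pmatrix}1&r\\r&1\end{pmatrix}$. Its rows and columns have unit norm. Consider the balanced model

$$A=\begin{pmatrix}A_a\\A_b\end{pmatrix}=\frac1{\sqrt{1-\epsilon^2}}\begin{pmatrix}R(\delta\epsilon)\\R((3-\delta)\epsilon)\end{pmatrix},\quad X=(1-\epsilon^2)I_2,\quad W=\begin{pmatrix}(1-2\epsilon^2)I_2&0\\0&\epsilon^2I_2\end{pmatrix}. \tag{8}$$

Two i.i.d. unknowns are each measured once accurately and once poorly, with slight crosstalk.

**Theorem 1.** *Fix $0<\delta\le1/32$. For all sufficiently small $\epsilon>0$, AMBGAMP with rule (L) diverges on (8) for every $y\ne0$ with*

$$|y_1^2-y_2^2|\ge6\delta\|y\|^2. \tag{9}$$

*The probability of (9) under the model tends to one as $\epsilon\to0$ and then $\delta\to0$. GAMP converges for every $y$.*

We have $A^TA=2I+O(\epsilon)$, so Lemma 1 gives the statement about GAMP. The law of $\epsilon y$ tends to a nondegenerate Gaussian that does not depend on $\delta$, which gives the probability statement.

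To prove divergence, we show that the errors form two oscillators which the line search drives into resonance. The tool is classical first-order averaging [11].

### 4.1. Reduction to an oscillator

In this section and the next, $u$, $s$ and $\hat x$ denote errors. In equations for the errors, $O(\epsilon^k)$ is relative to their current size and uniform in $t$. Constants may depend on $\delta$.

Use the basis $(1,\pm1)/\sqrt2$ for $u$ and for both halves $s_a,s_b$ of $s$. This does not change the line search. With $\Sigma=\operatorname{diag}(1,-1)$,

$$A_a^TA_a=I+\delta\epsilon\Sigma+O(\epsilon^2),\qquad H=3(I+\epsilon\Sigma)+O(\epsilon^2).$$

Put $q_t=A_a^Ts_a^t$, and measure size by $\|(u^t,q_{t-1})\|$. By (1) and (9), $x^*=y_a+O(\epsilon\|y\|)$, while $s_b^*$ and $A^Ts^*$ are $O(\epsilon^2\|x^*\|)$. Thus $s_b=O(\epsilon^2)$ initially. This bound persists: we have $s_b^t=\epsilon^2(s_b^{t-1}-A_bu^t)$, and the equations below show that consecutive sizes are comparable.

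Let $f(q)=q^T\Sigma q/\|q\|^2$. The map $q\mapsto f(q)q$, extended by zero at the origin, is globally Lipschitz. From (3), $d^t=q_t+O(\epsilon^2)$, and the step-size is $\frac13(1-\epsilon f(d^t))$ up to order $\epsilon^2$. Hence

$$q_t=q_{t-1}-(I+\delta\epsilon\Sigma)u^t+O(\epsilon^2),\qquad u^{t+1}=u^t+\tfrac13(1-\epsilon f(q_t))q_t+O(\epsilon^2).$$

Put $\cos\vartheta=5/6$ with $0<\vartheta<\pi$, and $F(q)=\delta\Sigma q-f(q)q$. Eliminating $u$ gives

$$q_{t+1}=2\cos\vartheta\;q_t-q_{t-1}-\tfrac\epsilon3F(q_t)+O(\epsilon^2).$$

Define $c_t\in\mathbb C^2$ by $q_t=\operatorname{Re}c_t$ and $q_{t-1}=\operatorname{Re}(e^{-i\vartheta}c_t)$. Then

$$c_{t+1}=e^{i\vartheta}\Big[c_t+\frac{i\epsilon}{3\sin\vartheta}F(\operatorname{Re}c_t)\Big]+O(\epsilon^2),\qquad c_1=(1-i\cot\vartheta)y_a+O(\epsilon). \tag{10}$$

### 4.2. The averaged system

Let $\langle\cdot\rangle$ denote the average over $\psi\in[0,2\pi]$. Let $\varphi_\tau$ be the flow of

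$$\dot c=2i\big\langle e^{-i\psi}F(\operatorname{Re}(e^{i\psi}c))\big\rangle=i(\delta\Sigma c-f_0c-f_2\bar c), \tag{11}$$

where $f_k=\langle e^{-ik\psi}f(\operatorname{Re}(e^{i\psi}c))\rangle$. This vector field is Lipschitz and homogeneous, and it commutes with phase rotations. For fixed $\tau_0$ and $L=\lceil6\tau_0\sin\vartheta/\epsilon\rceil$, we claim that

$$c_{t+L}=e^{iL\vartheta}\varphi_{\tau_0}(c_t)+o(1)\|c_t\|\quad\text{uniformly as }\epsilon\to0. \tag{12}$$

Indeed, $\vartheta/\pi$ is irrational because $2\cos\vartheta=5/3$ is not an algebraic integer. By equidistribution and equicontinuity, averages over $\ell$ consecutive phases converge to $\langle\cdot\rangle$ uniformly on $\|c\|=1$. Take $\ell=\lfloor\epsilon^{-1/2}\rfloor$. Up to a phase, $\ell$ iterations of (10) then form one Euler step for (11), with relative error $o(\ell\epsilon)$. Gronwall's inequality gives (12).

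Write $c=(c_{(1)},c_{(2)})$, $P=\|c\|^2$ and $Q+iJ=2c_{(1)}\bar c_{(2)}$. From (11),

$$\dot P=2\operatorname{Im}(f_2\overline{c^Tc}),\qquad\dot Q=-2\delta J+4\operatorname{Im}(f_2\bar c_{(1)}\bar c_{(2)}),\qquad\dot J=2\delta Q. \tag{13}$$

When $J\ge0$, a phase rotation brings $c$ to the form

$$c=(a\cos\beta+ib\sin\beta,\ a\sin\beta-ib\cos\beta),\qquad a\ge b\ge0.$$

Then $P=a^2+b^2$, $J=2ab$, $Q=(a^2-b^2)\sin2\beta$, $c^Tc=a^2-b^2$, and $2c_{(1)}c_{(2)}=P\sin2\beta-iJ\cos2\beta$. With $\kappa=(a-b)/(a+b)$,

$$f(\operatorname{Re}(e^{i\psi}c))=\operatorname{Re}\Big[e^{2i\beta}\frac{e^{2i\psi}+\kappa}{1+\kappa e^{2i\psi}}\Big],\qquad\text{so}\qquad f_2=\frac{1-\kappa^2}2e^{2i\beta}=\frac{Je^{2i\beta}}{P+J}.$$

Substitute this in (13), and put $j=J/P$ and $g=Q/P$. We obtain the closed system

$$\frac{\dot P}P=\frac{2jg}{1+j},\qquad \dot j=2g\Big(\delta-\frac{j^2}{1+j}\Big),\qquad\dot g=2j\Big[-\delta+\frac j{1+j}\Big(1-\frac{g^2}{1+j}\Big)\Big]. \tag{14}$$

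### 4.3. An expanding cone

Let $\mathcal C=\{c\neq0: j\ge4\delta,\ g\ge\delta\}$. On the face $j=4\delta$ we have $\dot j\ge\delta g>0$. On the face $g=\delta$ we have $\dot g\ge\delta j>0$. The flow therefore maps $\mathcal C$ into its interior, and $\dot P\ge4\delta^2P$ on $\mathcal C$.

Next, start from $j=0$ and $g\ge6\delta$. While $0\le j\le4\delta$ and $g>0$, (14) gives $\dot j\ge\delta g$ and $\dot g\ge-2\delta j$. Thus $g^2+2j^2$ does not decrease, and $g\ge2\delta$. The trajectory enters $\mathcal C$ by time $2/\delta$, and $P$ does not decrease on the way.

Consequently there is a $\tau_0$ such that $\varphi_{\tau_0}$ maps $\mathcal K=\mathcal C\cup\{j=0,\ g\ge6\delta\}$ into the interior of $\mathcal C$ and at least triples the norm. The intersection of $\mathcal K$ with the unit sphere is compact. By (12), for small $\epsilon$, every $c_t$ within relative distance $O(\epsilon)$ of $\mathcal K$ satisfies

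$$c_{t+L}\in\mathcal C,\qquad\|c_{t+L}\|\ge2\|c_t\|.$$

The leading term of $c_1$ in (10) has $j=0$ and $g=(y_1^2-y_2^2)/(y_1^2+y_2^2)$. Exchanging the two unknowns, and the two rows within each half, is a symmetry of (8). So under (9) we may assume $g\ge6\delta$. It follows that $\|c_t\|$ grows exponentially.

Finally, $\hat x^t=\operatorname{Re}((2e^{-i\vartheta}-1)c_t)+O(\epsilon)$. Hence $\|\hat x^t\|+\|\hat x^{t+1}\|$ is at least a constant times $\|c_t\|$. This proves Theorem 1. ∎

## 5. DIVERGENCE WITH TWO OR MORE INNER STEPS

Let $P_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}$, and define

$$A=\sqrt2\begin{pmatrix}\sqrt{1-\epsilon^4}&0\\0&\sqrt{1-\epsilon^2}\end{pmatrix}\otimes P_++B\otimes P_-,\qquad B=\sqrt2\begin{pmatrix}\epsilon^2&1\\1&\epsilon\end{pmatrix}, \tag{15}$$

with $X=W=\operatorname{diag}(1-\epsilon^4,\epsilon^4)\otimes I_2$. In each $2\times2$ block of $A$, all rows and columns have unit norm, so the model is balanced. As $\epsilon\to0$, $A$ tends to a scaled Hadamard matrix.

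**Theorem 2.** *For all sufficiently small $\epsilon>0$, AMBGAMP diverges on (15) under rule (E) and under every rule (K), unless $y_1=y_2$ and $y_3=y_4$. GAMP converges for every $y$.*

*Proof.* Since $A^TA=2I+O(\epsilon)$, Lemma 1 applies.

Under (K),

$$G^t=H^{-1}\Big[I-\prod_l(I-\eta_lH)\Big],$$

and each of the two or more factors in the product has norm $O(\epsilon)$. Whatever the step-sizes, the recursion preserves the range of $I\otimes P_-$. On that range $A$ acts as $B$, and both (K) and (E) give

$$G^t=\tfrac13I-\tfrac{2\epsilon}9\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\epsilon^2).$$

Denote the error components in this range by $u=(u_1,u_0)$ and $s=(s_1,s_0)$, and measure size by $\|(u_1,s_1)\|$. Put $\nu=-3u_0/\epsilon^2-2u_1$. By (1), the initial errors satisfy

$$\sqrt2(\epsilon^2s_1+s_0)=\frac{\epsilon^4u_1}{1-\epsilon^4},\qquad u_0=\frac{\sqrt2\epsilon^4(s_1+\epsilon s_0)}{1-\epsilon^4}.$$

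Thus $\nu=O(1)$ and $s_0=O(\epsilon^2)$. The initial size is nonzero under the assumption on $y$.

Write $+$ for the next iterate. Under these two bounds, (3) gives

$$\begin{aligned}
s_1^+&=s_1-\tfrac{\sqrt2}3\epsilon^2(u_1-\nu)+O(\epsilon^4),& s_0^+&=O(\epsilon^4),\\
d_1&=\sqrt2\epsilon^2s_1+O(\epsilon^4),& d_0&=\epsilon^2\nu-\sqrt2\epsilon s_0+O(\epsilon^4).
\end{aligned}$$

Applying $G^t$, we get

$$u_1^+=u_1+\epsilon^2\big(\tfrac{\sqrt2}3s_1-\tfrac29\epsilon\nu\big)+O(\epsilon^4),\qquad \nu^+=\tfrac{2\sqrt2}3\epsilon s_1+\sqrt2s_0/\epsilon+O(\epsilon^2).$$

The two bounds therefore persist. From the third iterate on, $s_0=O(\epsilon^4)$ and $\nu=\frac{2\sqrt2}3\epsilon s_1+O(\epsilon^2)$. Hence

$$u_1^+=u_1+\tfrac{\sqrt2}3\epsilon^2s_1+O(\epsilon^4),\qquad s_1^+=s_1-\tfrac{\sqrt2}3\epsilon^2u_1+\tfrac49\epsilon^3s_1+O(\epsilon^4).$$

The positive definite form $V=u_1^2+s_1^2-\frac{2\sqrt2}3\epsilon u_1s_1$ then satisfies

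$$V^+=\big(1+\tfrac49\epsilon^3+O(\epsilon^4)\big)V,$$

so it grows exponentially. Finally, $\hat x_1=u_1+O(\epsilon^2)$ and $\hat x_1^+-\hat x_1=\frac{\sqrt2}3\epsilon^2s_1+O(\epsilon^4)$. Two consecutive estimates thus control $V$, and $\hat x^t$ diverges. ∎

## 6. LARGE SYSTEM ANALYSIS WITH I.I.D. A

Let $M=N=n+\lfloor\alpha n\rfloor$, and let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries. The first $n$ rows and columns have type 1, and the others have type 0. Assign them the gains $\gamma_1=1-\epsilon$ and $\gamma_0=\epsilon/\alpha$ respectively, and define the prior and noise variances by (5). These variances do not depend on $n$.

**Theorem 3.** *For every sufficiently small $\alpha>0$ there is an $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. Under rule (E), the limits*

$$e_t=\lim_{n\to\infty}\frac1N\,\mathbb E\big[\|\hat x^t-x^*\|^2\,\big|\,A\big]$$

*exist almost surely, and $\limsup_te_t^{1/t}>1$.*

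For GAMP on the same ensemble, the corresponding limits tend to zero by state evolution [2], [3].

Our proof uses the tree form of the Gaussian moment method [12]. The quantity $\Gamma$ below plays the role of the stability operator of a Dyson equation, as in [13].

### 6.1. Reduction to a tree

Put $\pi_1=1$ and $\pi_0=\alpha$, so that $\pi_1\gamma_1+\pi_0\gamma_0=1$. Almost surely $\|A\|$ stays bounded, and (4) holds up to $o(1)$ in the maximum norm. For fixed $t$, the linear map $y\mapsto\hat x^t$ therefore differs from that of (3) by $o(1)$ in operator norm.

Consider an infinite binary tree whose levels alternate between row vertices and column vertices. The root is a row vertex of type 1. Each vertex has one child of each type, and the edge to a child of type $k$ has weight $\sqrt{\pi_k}$. These weights define a bounded operator $A$ from $\ell^2(\text{columns})$ to $\ell^2(\text{rows})$. The operators $X$ and $W$ multiply by the gain of the vertex.

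Take any word in $A$, $A^T$ and the type projections that maps rows to rows. For the random matrix, $1/n$ times its trace over the rows of type 1 converges almost surely to its diagonal entry at the root of the tree. Indeed, only non-crossing pairings survive in Wick's formula, and each free index of type $k$ contributes $\pi_k$. This is exactly the weighted count of closed walks on the tree. Gaussian concentration gives almost sure convergence. A root of any other kind is treated in the same way.

The inverses $H^{-1}$ and $R_{yy}^{-1}$ are uniform limits of polynomials, so the limits $e_t$ exist. Moreover, $R_{yy}\succeq(\min_k\sigma_{v,k}^2)I$, and $\mathbb E[\|x^*\|^2\mid A]/N$ is bounded. It is therefore enough to prove that (3) diverges on the tree when $y$ is the unit vector at the root.

### 6.2. Solution on the tree

Put $c_{ik}=1-\zeta+\zeta^2\gamma_i\gamma_k$. Suppose that $m_1,m_0$ satisfy

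$$m_i\Big(1-\zeta\gamma_i+\sum_k\pi_kc_{ik}m_k\Big)=1,\qquad i\in\{1,0\}. \tag{16}$$

Fix a column vertex $o$ at depth one. At its strict descendants, the right-hand sides of (7) vanish. Direct substitution shows that the equations at those vertices are solved by

$$\begin{aligned}
\tilde h(\text{row of type }k)&=-\sqrt{\pi_k}\,m_k\,\tilde u(\text{parent}),\\
\tilde u(\text{column of type }i)&=\sqrt{\pi_i}\,c_{ik}m_i\,\tilde h(\text{parent of type }k).
\end{aligned}\tag{17}$$

Under (17), the sum of $|\tilde u|^2$ over the vertices $2L$ levels below $o$ equals $\Gamma^L|\tilde u(o)|^2$, where

$$\Gamma(\zeta)=\sum_{i,k}\pi_i\pi_k|c_{ik}m_im_k|^2. \tag{18}$$

**Lemma 3.** *Let $\zeta_*=(2-i\sqrt5)/3$, a point of the unit circle. For small $\alpha>0$ and then small $\epsilon>0$, (16) has an analytic solution near the segment $[0,\zeta_*]$ with $\Gamma(0)<1<\Gamma(\zeta_*)$.*

*Proof.* Treat $\alpha,\gamma_1,\gamma_0$ as independent parameters, and first take $(\gamma_1,\gamma_0)=(1,0)$. With $b=1-\zeta$ and $c=1-\zeta+\zeta^2$, (16) becomes

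$$m_1(b+cm_1+\alpha bm_0)=1,\qquad m_0(1+bm_1+\alpha bm_0)=1.$$

At $\alpha=0$, choose

$$m_1=\frac2{b+\sqrt{5-6\zeta+5\zeta^2}},\qquad m_0=\frac1{1+bm_1}.$$

The discriminant vanishes only at $(3\pm4i)/5$. We take its square root with positive real part, which is analytic near the segment. The first denominator can vanish only if $c=0$, that is, at $e^{\pm i\pi/3}$. The second can vanish only if $c=2b^2$, that is, at $(3\pm\sqrt5)/2$. None of these points lies on the segment.

The Jacobian of the two equations is triangular. Its diagonal entries are the square root and $1+bm_1$, and both are nonzero. By the implicit function theorem and compactness, the solution extends analytically to all $(\alpha,\gamma_1,\gamma_0)$ near $(0,1,0)$, uniformly along the segment. At the base parameters, $\Gamma(0)=((\sqrt5-1)/2)^4<1$.

At $\zeta_*$ we have $b=(1+i\sqrt5)/3$, $|b|^2=2/3$ and $c=-b^2/2$. The square root equals $-ib$. Put $p=bm_1$ and $q=m_0$, so that $p=1+i$ and $q=(2-i)/5$ at $\alpha=0$. For general $\alpha$,

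$$\frac1p+\frac p2=1+\alpha q,\qquad\frac1q=1+p+\alpha bq,\qquad\Gamma=\frac{|p|^4}4+2\alpha|pq|^2+\frac23\alpha^2|q|^4.$$

The imaginary parts of the first two equations give $|p|^2/2=1-k_1(1+k_2)$, where

$$k_1=\alpha|pq|^2=\frac25\alpha+O(\alpha^2),\qquad k_2=\alpha\frac{\operatorname{Im}(bq)}{\operatorname{Im}p}=\frac{2\sqrt5-1}{15}\alpha+O(\alpha^2).$$

Consequently

$$\Gamma(\zeta_*)=1-2k_1k_2+k_1^2(1+k_2)^2+\tfrac23\alpha^2|q|^4=1+\frac{18-8\sqrt5}{75}\alpha^2+O(\alpha^3). \tag{19}$$

The coefficient is positive because $324>320$. Fix a small $\alpha>0$. By continuity, both strict inequalities persist for $(\gamma_1,\gamma_0)=(1-\epsilon,\epsilon/\alpha)$ with $\epsilon$ small. ∎

### 6.3. Proof of Theorem 3

Near $\zeta=0$, (17) is square summable because $\Gamma<1$. The operator in (7), restricted to the strict descendants of $o$, is the identity plus a skew-adjoint operator plus $O(\zeta)$. It is therefore invertible, and the actual generating functions satisfy (17) near zero.

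We can choose $o$ such that $\tilde u(o)$ is not identically zero. Indeed, $u^2=\gamma_1H^{-1}A^Ty$ has positive inner product with $A^Ty$, which is supported at depth one.

Suppose that $\limsup_t\|\hat x^t\|^{1/t}\le1$. By Lemma 2, $\tilde u$ and $\tilde h$ are analytic $\ell^2$-valued functions in the unit disk. By the identity theorem, (17) then holds along the segment $[0,\zeta_*)$. Choose a point of this segment where $\Gamma>1$ and $\tilde u(o)\ne0$. At that point

$$\|\tilde u\|^2\ge|\tilde u(o)|^2\sum_{L\geq0}\Gamma^L=\infty,$$

which is a contradiction. ∎

## 7. WORST-CASE GROWTH OF THE MEAN SUBSYSTEM

The preceding instabilities are slow. We now determine how fast divergence under (E) can be. Let $T$ be the matrix of the error recursion (3) under (E), acting on $(u^t,s^{t-1})$, and let $\rho(T)$ be its spectral radius.

**Theorem 4.**

1. *Every model satisfies $\rho(T)\le1+(\min(M,N)/4)^{1/4}$.*
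2. *If $X$ or $W$ is a multiple of the identity, then $\rho(T)<1$.*
3. *Fix two distinct prior variances and two distinct noise variances. For $M=N=2n$, assign each to half of the coordinates. There is a $c>0$ such that, for all large $n$, some matrix with entries $\pm n^{-1/2}$ gives $T$ a real eigenvalue larger than $cN^{1/4}$.*
4. *If $\rho(T)>1$ and the variances start at their fixed point, then $\limsup_t\|\hat x^t\|^{1/t}=\rho(T)$ for almost every $y$.*

For entries of constant modulus, $\tau_r$ and $\tau_p$ are constant vectors. Part 2 then gives convergence for all signs if the prior is i.i.d. or the noise is white. Part 3 shows that arbitrarily small two-level departures from both conditions destroy this guarantee.

With prior variances $3,1/3$ and noise variances $1/3,3$, the models in part 3 are balanced, so part 4 applies to the published initialization. Since the unstable eigenvalue is real and greater than one, no damping of the form $(1-\theta)I+\theta T$ with $\theta>0$ removes it.

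*Proof.* By (3) and (6), a number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue exactly when

$$(\lambda I-W)h=-Au,\qquad(\lambda I-X)u=[\lambda(\lambda-1)A^T+XA^TW]h \tag{20}$$

has a nonzero solution. In that case both $u$ and $h$ are nonzero. Below, $^H$ denotes conjugate transposition.

*Part 1.* Let $r=|\lambda|>1$. From (20),

$$u^H(I-X/\lambda)u+(\lambda-1)h^H(\bar\lambda I-W)h=u^HXA^TWh/\lambda.$$

We have $\operatorname{Re}[(\lambda-1)(\bar\lambda-\omega)]\ge(r-1)^2$ at $\omega=0,1$, and hence on $[0,1]$. The real part of the left side is therefore at least

$$(1-1/r)\|u\|^2+(r-1)^2\|h\|^2\ge2\sqrt{(r-1)^3/r}\;\|u\|\|h\|.$$

Using (4), we conclude that

$$4(r-1)^4\le4r(r-1)^3\le\|XA^TW\|^2\le\omega^TS\xi=\sum_i\xi_i=\sum_k\omega_k\le\min(M,N).$$

*Part 2.* Let $W=\omega I$ with $\omega$ a scalar. Eliminating $h$ from (20) gives

$$\big[(\lambda-\omega)(\lambda I-X)+(\lambda(\lambda-1)I+\omega X)A^TA\big]u=0. \tag{21}$$

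For real $|\lambda|\ge1$, both diagonal coefficients are positive. Dividing by the second gives a positive definite system, so $u=0$.

For $\operatorname{Im}\lambda>0$, put $p=A^TAu$. Divide (21) by $(\lambda-1)(\lambda I-X)$ and multiply by $p^H$. This gives

$$\frac{\lambda-\omega}{\lambda-1}\|Au\|^2+\sum_i\Big[1+\frac{\xi_i(1-\omega)}{\lambda-\xi_i}+\frac{\xi_i\omega}{\lambda+\xi_i/\lambda-1-\xi_i}\Big]|p_i|^2=0.$$

All coefficients have negative imaginary part when $|\lambda|\geq1$. Thus $Au=0$, and (21) gives $u=0$. The case $\operatorname{Im}\lambda<0$ follows by conjugation.

If instead $X$ is scalar, eliminate $u$ from (20). The resulting matrix is the transpose of the one in (21), with $(A,X,W)$ replaced by $(A^T,W,X)$.

*Part 3.* The fixed point of (2) does not depend on $n$ or on the signs. Normalization multiplies $A$ by the constant $\chi=\sqrt{\tau_r/\tau_p}$. Let $E$ be the $n\times n$ all-ones matrix, and let $C$ be a $\pm1$ circulant with $\lfloor\sqrt n\rfloor$ minus signs per row. Take one of the two matrices

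$$\frac1{\sqrt n}\begin{pmatrix}E&C\\C&E\end{pmatrix},\qquad\frac1{\sqrt n}\begin{pmatrix}C&E\\E&C\end{pmatrix}.$$

The vectors that are constant on each half form an invariant subspace. In its basis $(1,\pm1)/\sqrt2$, the normalized matrix is $\operatorname{diag}(\sigma,\sigma')$, with $\sigma\sim2\chi\sqrt n$ and $\sigma'\to\pm2\chi$. In the same basis, $X$ and $W$ have fixed nonzero off-diagonal entries $\Delta_x$ and $\Delta_w$. Choose the matrix for which $\Delta_x\Delta_w\sigma'<0$.

Put $\lambda=\ell\sqrt\sigma$ with $\ell>0$ fixed. Eliminate $h$ from (20), divide by $\lambda$, and multiply on both sides by $H^{-1/2}$. Since $\|AH^{-1/2}\|\le1$, the resulting $2\times2$ matrix is

$$I+\ell^{-2}(H^{-1/2}Xe_1)(e_1^TWAH^{-1/2})+o(1),\qquad e_1=(1,0)^T.$$

Its determinant tends to

$$1-\ell^{-2}\,\frac{2\chi|\Delta_x\Delta_w|}{1+4\chi^2}.$$

This limit changes sign at a fixed positive $\ell$. The intermediate value theorem gives a real eigenvalue of order $\sqrt\sigma$, which is of order $N^{1/4}$.

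*Part 4.* The state starts at zero and is driven by the constant input $(H^{-1}A^TWy,Wy)$. Let $(Hp,q)$ be a left eigenvector of $T$ for an eigenvalue $\lambda$ of maximal modulus. The first block of the eigenvector equation is

$$\lambda Hp=(X+A^T(I-W)A)p-A^TWq.$$

If this eigenvector annihilated the input for every $y$, we would have $q=-Ap$. Then $\lambda(I+A^TA)p=(X+A^TA)p$ with $p\neq0$, which forces $0<\lambda<1$. Hence the dominant mode is excited for almost every $y$. Lemma 2 transfers its growth rate to $\hat x^t$. ∎

## 8. CONVERGENCE WITH ONE FIXED STEP

**Theorem 5.** *Let $\mathcal H=\lim_t\mathcal H^t$. Under rule (F), suppose that the step-sizes tend to some $\eta\in(0,1/\|\mathcal H\|]$. Then AMBGAMP converges for every Gaussian model and every $y$. In particular, one may take $\eta^t=1/\|\mathcal H^t\|$.*

*Proof.* In the limiting normalized recursion, $G=D(\mu)$ with $\mu=\eta\,(\mathbf 1./\tau_r)$. The step-size condition says that $G^{-1}\succeq I+A^TA$. In particular, $0<\mu_i\le1$.

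Suppose that $|\lambda|\ge1$ is an eigenvalue. By (3), there is a $u\ne0$ such that

$$s=-W(\lambda I-W)^{-1}Au,\qquad[(\lambda-1)G^{-1}+I-X]u=((\lambda-1)I+X)A^Ts.$$

It follows that

$$\sum_i\phi_i|u_i|^2+\sum_k\psi_k|(Au)_k|^2=0,\qquad\phi_i=\frac{\lambda-1+\mu_i(1-\xi_i)}{\mu_i(\lambda-1+\xi_i)},\quad\psi_k=\frac{\omega_k}{\lambda-\omega_k}. \tag{22}$$

If $\lambda\ge1$, all coefficients are positive, so (22) is impossible.

If $\lambda\le-1$, then $\phi_i>1/\mu_i-1$ and $\psi_k>-1$. The sum in (22) then exceeds $u^H(G^{-1}-I-A^TA)u\ge0$, which is again impossible.

If $\operatorname{Im}\lambda>0$, put $\theta=\arg\lambda$ and $\theta'=\arg(\lambda-1)$. For $0<a<1$ we have $\theta<\arg(\lambda-a)<\theta'$. All coefficients in (22) therefore have arguments in $(-\theta',\theta'-\theta)$. In the triangle with vertices $0,1,\lambda$, the inequality $|\lambda|\ge1$ gives $\pi-\theta'\ge\theta'-\theta$. The coefficients thus lie in one open half-plane, which contradicts (22). Conjugation handles $\operatorname{Im}\lambda<0$. ∎

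## 9. CONCLUDING REMARKS

For Gaussian models, a convergence guarantee for AMBGAMP holds with one suitably bounded fixed gradient step. It fails with line search, with two or more inner steps, and with exact minimization. The variance results of [1] are not affected by our examples.

Theorems 1–3 use small parameters and high signal-to-noise ratios, and they do not predict failure in typical simulations. All our counterexamples have two noise levels, whereas the simulations in [1] use white noise. Theorem 3 takes the large system limit before the limit in $t$, and it concerns exact minimization only. The behavior of the line search on large i.i.d. matrices and the extension of Theorem 5 to non-Gaussian models are not settled here.
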